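\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the H\"older Bounds for Sensitivity Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Assaad, Zeng, Pfister, Li and Carin that bounds the confounding bias $|E[Y|T=t]-E[Y|do(T=t)]|$ by a product of two norms, one for each arrow leaving an unobserved confounder $U$. Neither side of the bound depends on where the origin of the outcome scale is placed. Placing it at $E[Y|T=t]$ reduces the proof to one equality and one inequality. The argument covers all conjugate exponents, and it uses neither outcome densities nor the joint integrability hypothesis of the original statement. We also show that the theorem contains H\"older's inequality for finite sums, so every proof must establish at least that much.
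\end{abstract}

\section{Introduction}

An observational comparison of treatments is usually given a causal reading by assuming \emph{ignorability}: every common cause of the treatment $T$ and the outcome $Y$ has been recorded. When a common cause $U$ may have been missed, \emph{sensitivity analysis} asks how large the resulting error can be.

\citet{assaad} answer with a family of bounds, indexed by conjugate exponents $p,q$, that separate the strength of $U\to T$ from that of $U\to Y$. Their proof works with densities of $Y$. It writes the bias as a double integral over $(y,u)$, shows that a second double integral vanishes, subtracts and merges the two, and reverses the order of integration under a hypothesis made for that purpose. H\"older's inequality then gives the bound. This note contributes the following:
\begin{enumerate}
\item We replace everything before H\"older's inequality (six displayed equalities and an auxiliary identity) by a choice of origin and a single equality.
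\item We remove the integrability hypothesis and the need for $Y$ to have a density.
\item We show by an explicit model that the remaining inequality is part of what the theorem asserts, and that the constant in the bound is optimal for every $p,q$.
\end{enumerate}
The original proof is already elementary, and our tools are classical. We claim a simpler derivation, not a new technique.

\section{Methods}

\subsection{Basic setup}

We use the model and notation of \citet{assaad}. Fix a treatment value $t$. Everything is conditional on a value of the observed covariates $X$, which we suppress.

\begin{assumption}[Latent ignorability]
The pair $(U,X)$ satisfies the backdoor criterion for the effect of $T$ on $Y$.
\end{assumption}
\begin{assumption}[Positivity]
The value $t$ has positive probability (or density) given each value of $(U,X)$.
\end{assumption}

Let $p(u)$ and $p(u|t)$ be the marginal and conditional densities of $U$. The reference measure $du$ on $\mathcal U$ may be Lebesgue measure, counting measure or any other $\sigma$-finite measure, and $\|\cdot\|_r$ is the norm of $L^r(du)$. We set $0\cdot\infty=0$. Points where both densities vanish may be discarded, since doing so leaves the bias unchanged and cannot increase the bound below.

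The assumptions enter through backdoor adjustment \citep{pearl}, which is also where the original proof starts. Both outcome laws are mixtures of the laws of $Y$ given $(t,u)$. The mixing density is $p(u|t)$ when $T=t$ is observed, and $p(u)$ when it is imposed. Writing $m(u)\triangleq E[Y|t,u]$, the law of total expectation reads
\begin{equation}\label{eq:means}
E[Y|t]=\int_{\mathcal U} m(u)\,p(u|t)\,du,
\qquad
E[Y|do(t)]=\int_{\mathcal U} m(u)\,p(u)\,du .
\end{equation}
For the statements below to have meaning, we take $E[Y|t]$ to be finite and $E[Y|do(t)]$ to exist in $[-\infty,\infty]$. The original statement presupposes this as well.

\subsection{H\"older bounds by a choice of origin}

The following is Theorem 1 of \citet{assaad}, without its integrability hypothesis.

\begin{theorem}\label{thm:main}
For all $p,q\in[1,\infty]$ with $1/p+1/q=1$,
\begin{equation}\label{eq:main}
\big|E[Y|t]-E[Y|do(t)]\big|\le B^p_{UT}(t)\cdot B^q_{UY}(t),
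\end{equation}
where the treatment and outcome sensitivity parameters are
\[
B^p_{UT}(t)\triangleq\big\|p(\cdot|t)-p(\cdot)\big\|_p,
\qquad
B^q_{UY}(t)\triangleq\big\|m-E[Y|t]\big\|_q .
\]
\end{theorem}

Proofs appear in Section~\ref{sec:proofs} of the Supplementary Material. The idea is that $Y$ enters \eqref{eq:main} only through differences of means, so we are free to make one of those means zero. Choosing $E[Y|t]=0$ leaves nothing to be centered.

\medskip\noindent\emph{Remark:} The omitted hypothesis is $I<\infty$, where
\[
I\triangleq\iint |y|\,\big|p(y|t)-p(y|u,t)\big|\,\big|p(u|t)-p(u)\big|\,du\,dy .
\]
It is in fact automatic when the densities exist and both means are finite. Bounding each difference by the corresponding sum and integrating over $u$ gives
\begin{equation}\label{eq:I}
I\le 3E\big[|Y|\,\big|\,t\big]+E\big[|Y|\,\big|\,do(t)\big].
\end{equation}
Our proof does not use this estimate.

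\subsection{Special cases}

The two corollaries of \citet{assaad} follow as before. The first takes $(p,q)=(1,\infty)$, with $TV$ denoting total variation distance.

\begin{corollary}\label{cor:tv}
$\displaystyle\big|E[Y|t]-E[Y|do(t)]\big|\le 2\,TV[p(U|t),p(U)]\cdot\sup_{u\in\mathcal U}\big|E[Y|t,u]-E[Y|t]\big|.$
\end{corollary}

\subsection{Treatment effect bounds}

The second compares two treatment values $t_1,t_2$, each satisfying the basic setup. Put $\tau_{\mathrm{ATE}}\triangleq E[Y|do(t_1)]-E[Y|do(t_2)]$ and $\tau_{\mathrm{igno}}\triangleq E[Y|t_1]-E[Y|t_2]$.

\begin{corollary}\label{cor:ate}
$|\tau_{\mathrm{ATE}}-\tau_{\mathrm{igno}}|\le B^1_{UT}(t_1)B^\infty_{UY}(t_1)+B^1_{UT}(t_2)B^\infty_{UY}(t_2)$ whenever $\tau_{\mathrm{ATE}}$ is defined.
\end{corollary}

\section{Related Work}

The bound, its corollaries and the use of H\"older's inequality to obtain them are due to \citet{assaad}. Theirs is the only earlier proof of the full statement that we know of.

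Centering a function before comparing its means under two laws is an old device. With Cauchy--Schwarz it yields the inequality of \citet{hammersley} and \citet{chapman}, and \citet{jiao} combine it with H\"older's inequality to bound exploration bias. In causal inference, \citet{desai} use the difference of two identities like those in \eqref{eq:means} for discrete observed confounders. \citet{chernozhukov} use Riesz representers to write omitted variable bias as a covariance, which leads to $L^2$ bounds. \citet{choi} writes the bias of a linear regression as the integral of a misspecification term against a difference of densities, and derives product bounds from it. \citet{ohnishi} obtain variance and range bounds for mediator--outcome confounding, and they normalize the latent regression to $[0,1]$ in proving the latter.

Nearest to our argument are the exact bias formulas of \citet{vanderweele}. These already work with conditional means, centered at a reference level of $U$. One could also reach Theorem~\ref{thm:main} by deriving such a formula for a single treatment arm, moving its center to $E[Y|t]$, and applying H\"older's inequality. Fixing the origin first shortens that route too, because no centered formula has to be derived or adjusted.

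\section{Example}\label{sec:example}

\subsection{Categorical $U$, binary $T$}

Let $f,g\in\mathbb R^n$ be arbitrary, and choose $\varepsilon>0$ with $\varepsilon\|f\|_\infty\le 1/(4n)$. Consider the following model, with counting measure on $\mathcal U=\{1,\dots,n\}\times\{-1,1\}$:
\begin{itemize}
\item Draw $U=(i,s)$ with probability $p(i,s)=\frac1{2n}+\varepsilon s f_i\ge\frac1{4n}$.
\item Set $T=1$ with probability $1/(8n\,p(i,s))\in(0,\frac12]$, and $T=0$ otherwise.
\item Set $Y=sg_i+Z$, where $Z$ is standard normal and independent of $(U,T)$.
\end{itemize}
Both assumptions hold, and $I<\infty$ by \eqref{eq:I}. Each event $\{U=u,T=1\}$ has probability $1/(8n)$, so $U$ is uniform given $T=1$. Hence, for $t=1$,
\[
E[Y|t]=0,\qquad
E[Y|do(t)]=2\varepsilon\sum_i f_ig_i,\qquad
B^p_{UT}(t)=2^{1/p}\varepsilon\|f\|_p,\qquad
B^q_{UY}(t)=2^{1/q}\|g\|_q .
\]
After division by $2\varepsilon$, the bound \eqref{eq:main} becomes
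\[
\Big|\sum_i f_ig_i\Big|\le\|f\|_p\|g\|_q .
\]
Thus any proof of the theorem, even in its original form, proves H\"older's inequality for all finite sums. Taking $n=1$ and $f_1=g_1=1$ gives equality with nonzero bias, so no constant smaller than $1$ can be placed on the right of \eqref{eq:main}.

\section{Conclusions}

Once the outcome is measured from its observational mean, the H\"older bound follows directly from the adjustment formula. Two points delimit this simplification:
\begin{enumerate}
\item The law of total expectation is itself an exchange of integrals. It needs no hypothesis beyond the existence of the mean in question, which is why the condition $I<\infty$ disappears.
\item Section~\ref{sec:example} shows that the constant is optimal over all models. It does not address sharpness for a given observed distribution, or how to calibrate the two parameters.
\end{enumerate}

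\appendix
\section{Supplementary Material}

\subsection{Proofs}\label{sec:proofs}

\setcounter{theorem}{0}
\begin{theorem}[restated]
For all $p,q\in[1,\infty]$ with $1/p+1/q=1$,
\[
\big|E[Y|t]-E[Y|do(t)]\big|\le\big\|p(\cdot|t)-p(\cdot)\big\|_p\,\big\|m-E[Y|t]\big\|_q .
\]
\end{theorem}

\begin{proof}
Adding a constant to $Y$ changes neither side, so assume $E[Y|t]=0$. By \eqref{eq:means} and H\"older's inequality,
\[
\big|E[Y|t]-E[Y|do(t)]\big|
=\Big|\int_{\mathcal U}\big[p(u|t)-p(u)\big]\,m(u)\,du\Big|
\le\big\|p(\cdot|t)-p(\cdot)\big\|_p\,\|m\|_q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:tv} and~\ref{cor:ate}]
Take $(p,q)=(1,\infty)$. The $L^1$ distance between two densities is twice their total variation distance, and an essential supremum is at most a supremum. This gives Corollary~\ref{cor:tv}. For Corollary~\ref{cor:ate}, apply the theorem at $t_1$ and $t_2$ and use the triangle inequality.
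\end{proof}

\subsection{Standard facts}

The proof above uses two textbook facts. We recall their usual proofs to make the note self-contained and to confirm that they need no further hypotheses.

\paragraph{Total expectation}
Let $Q$ be the mixture of the laws of $Y$ given $(t,u)$ with mixing density $w$. The identity
\[
\int\varphi\,dQ=\int_{\mathcal U}E[\varphi(Y)|t,u]\,w(u)\,du
\]
holds for indicators $\varphi$ by the definition of a mixture, and so for all measurable $\varphi\ge0$ by monotone convergence. Apply it to $y^+$ and $y^-$. If the mean of $Q$ exists, at least one result is finite, and subtracting gives \eqref{eq:means}. Since $E[Y|t]$ is finite, the first integral in \eqref{eq:means} converges absolutely. Hence the two integrals may be subtracted, and by positivity $m$ is finite almost everywhere.

\paragraph{H\"older's inequality}
For measurable $f,g$ with $a=\|f\|_p$ and $b=\|g\|_q$, the claim is $\int|fg|\le ab$ \citep[see][Chapter 3]{rudin}. It is immediate if $a$ or $b$ is $0$ or $\infty$, or if an exponent is $\infty$. Otherwise, concavity of the logarithm gives
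\[
\frac{|fg|}{ab}\le\frac1p\,\frac{|f|^p}{a^p}+\frac1q\,\frac{|g|^q}{b^q}
\]
almost everywhere, and the right side integrates to $1$.

\end{document}
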